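# Solution sets of constrained clustering with prototypes: a threshold in the number of clusters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained clustering; Voronoi diagram; Universality; Existential theory of the reals

## Abstract

Continuous methods for constrained clustering search over cluster prototypes instead of partitions. Given a partition that satisfies the constraints, can prototypes produce it, and what is the shape of the set of prototypes that do? For $k$ clusters in $\mathbb R^d$, with $d$ allowed to grow and every data point required to have a unique nearest prototype, the answers change abruptly with $k-d$. If $k\le d+1$, a linear program decides existence. If $k\le d$, the set is connected whenever it is nonempty. If $k=d+1$, a component can have the homotopy type of any finite connected complex, and deciding whether two solutions are joined by a path of solutions is PSPACE-hard. If $k=d+2$, the whole set can have the homotopy type of any finite complex, and existence is complete for the existential theory of the reals, even for linearly separable partitions.

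## 1. Introduction

Prior knowledge often enters a clustering problem as must-link (ML) and must-not-link (MNL) constraints on pairs of points. The established feasibility theory concerns abstract partitions: Davidson and Ravi [2] showed that feasibility is polynomial for ML constraints and NP-complete for MNL constraints.

The homotopy method of Easterling, Watson, and Ramakrishnan [1] works in a different space. It moves $k$ prototypes continuously, assigns each point to the nearest one, and measures constraint violation by a smooth penalty $F$. In [1, Section 2.1] it is assumed that a convex clustering satisfying the constraints can be produced by prototypes. The question here is what the passage to prototypes costs. *If the correct partition is already known, how complicated is the set of prototype vectors that produce it?*

Separability by affine scores, equivalently by a power diagram, is a linear program [3,4], and such diagrams underlie a theory of size-constrained clustering [5]. For unweighted sites, NP-hardness is known for covering a planar tessellation with few Voronoi cells [6] and for the inverse Voronoi problem in graphs [7]. The existential theory of the reals has been applied to clustering when the input is a polynomial density [8].

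The closest work is that of Adiprasito, Padrol, and Theran [10], who extended Mnëv's universality theorem [9] to Delaunay subdivisions of a prescribed combinatorial type. For triangulations, whose realization spaces are open, they obtain universality up to a retract. Their constructions rely on many affine dependences among the sites. In the main constructions below the prototypes have one affine dependence or none, and the complexity comes from the data.

The contributions are as follows. Ties are excluded unless stated otherwise, and $d$ is part of the input.

1. For $k\le d+1$, prototypes produce exactly the linearly separable partitions. For $k\le d$, each nonempty solution set is $(d-k)$-connected, and this is sharp for every value of $d-k$.
2. For $k=d+1$, every finite complex occurs up to homotopy as a union of components, and joining two solutions is PSPACE-hard.
3. For $k=d+2$, every finite complex occurs up to homotopy as the entire solution set, and existence is $\exists\mathbb R$-complete.
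4. For $k=d+2$, it is also $\exists\mathbb R$-complete to decide whether $F$ has a zero with distinct prototypes, ties allowed. All such zeros may have their prototypes doubly exponentially close together.

The construction combines Valiant's determinantal representation of polynomials [11] with the exact penalty principle of nonlinear programming [12]. The new step is to label data points so that the condition for a power diagram to be a Voronoi diagram acts as an exact penalty.

Section 2 collects the tools, Section 3 determines the topology of the solution sets, Section 4 treats complexity, and Section 5 discusses the consequences.

## 2. Mathematical background

Norms are Euclidean unless subscripted, and vector inequalities are componentwise. A *clustering* $P=(S_0,\dots,S_{k-1})$ consists of $k\ge2$ disjoint nonempty finite subsets of $\mathbb Q^d$. For prototypes $X=(x^0,\dots,x^{k-1})$, its *solution set* is

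$$R(P)=\{X\in\mathbb R^{kd} : \|y-x^i\|<\|y-x^j\| \text{ for all } i\ne j,\ y\in S_i\}.$$

### 2.1. Penalty function and solution sets

Let $D(x,x',y)=\max\{0,\|x-y\|^2-\|x'-y\|^2\}^4$. For a constraint set $C$, the penalty $F(C,X)$ of [1] is a positively weighted sum of terms

$$\prod_i\sum_{j\ne i}\bigl(D(x^i,x^j,y)+D(x^i,x^j,y')\bigr),\qquad \sum_i\prod_{j\ne i}D(x^j,x^i,y)D(x^j,x^i,y')$$

for the ML and MNL pairs $y,y'$, respectively.

**Observation 1.** $F(C,X)=0$ exactly when every ML pair has a common nearest prototype and no MNL pair has the same unique nearest prototype.

**Observation 2.** The zeros of $F$ without ties or empty clusters form the disjoint union of the open sets $R(P)$, over the clusterings $P$ satisfying $C$.

### 2.2. Linear scores

Identify a point $y\in\mathbb R^d$ with $(y,1)\in E=\mathbb R^{d+1}$. A *score matrix* is a $(k-1)\times(d+1)$ matrix $A=(a\ \ b)$, where $b$ is the last column. Its rows $f_1,\dots,f_{k-1}$ are linear functionals on $E$, and $f_0=0$. Define the open polyhedral cone

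$$K(P)=\{A: f_i(y)>f_j(y)\text{ for all }i\ne j,\ y\in S_i\}.$$

Call $P$ *linearly separable* if $K(P)\neq\emptyset$. Let $N(a)$ be the vector with entries $\|a_{i\cdot}\|^2/2$. Let $A_X$ be the score matrix with $f_i(y)=(\|y-x^0\|^2-\|y-x^i\|^2)/2$, so that $X\in R(P)$ exactly when $A_X\in K(P)$.

**Lemma 1.** *For $t>0$, $A_X=tA$ if and only if $x^i=x^0+ta_{i\cdot}^T$ for $i\ge1$ and $x=x^0$ satisfies*

$$ax+b+tN(a)=0. \tag{1}$$

*If a linear functional $\ell$ is positive on $K(P)$ and $Q=K(P)\cap\{\ell=1\}$, then $R(P)$ is homeomorphic to the set of $(A,x,t)\in Q\times\mathbb R^d\times(0,\infty)$ satisfying (1).*

**Proof.** Compare the linear and constant parts of each row. The homeomorphism is given by $t=\ell(A_X)$, $A=A_X/t$, $x=x^0$. •

### 2.3. Topological tools

A nonempty space is *$j$-connected* if it is path connected and $\pi_1,\dots,\pi_j$ vanish. The join $\Gamma*\mathbb S^{c-1}$ is the $c$-fold suspension of $\Gamma$, and equals $\mathbb S^{c-1}$ for empty $\Gamma$.

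Two standard facts are used besides general position. If a linear projection of an open Euclidean set has convex fibers, it is a homotopy equivalence onto its image, because a partition of unity supplies a section. The union of two open Euclidean sets is homotopy equivalent to the double mapping cylinder of the inclusions of their intersection [13, Proposition 4G.2].

### 2.4. Complexity tools

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. It contains NP.

**Theorem 1** ([14]). *Solvability of a system of equations of the forms $x=1$, $x+y=z$, $xy=1$, with all variables in $[1/2,2]$, is $\exists\mathbb R$-complete.*

**Theorem 2** ([15]). *Let $g$ be an integer polynomial in $n$ variables, of degree at most $4$ and coefficient bit size at most $\tau$. If $g$ is positive on $\{\zeta\ge0:\sum\zeta_l\le1\}$, its minimum there is at least $2^{-(\tau+1)4^{n+1}}4^{-(n+1)4^{n+1}}$.*

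**Theorem 3** ([16]). *It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-variable flips through satisfying assignments.*

## 3. Clustering application

### 3.1. At most $d+1$ clusters

The first assertion below is elementary and may be folklore.

**Theorem 4.** *Let $k\le d+1$. Then $R(P)\ne\emptyset$ if and only if $P$ is linearly separable. In that case a rational point of $R(P)$, with any prescribed rational lower bound on the distances between prototypes, can be found in polynomial time. If also $k\le d$, then $R(P)$ is $(d-k)$-connected.*

**Proof.** Necessity is clear. Given a rational point of $K(P)$, found by linear programming, replace $a$ by $a+\epsilon(I\ \ 0)$. The leading minor is a monic polynomial of degree $k-1$ in $\epsilon$. Hence one of any $k$ distinct small values gives a point of $K(P)$ with $\operatorname{rank}a=k-1$. Equation (1) is then solvable for every $t>0$, and the prototype distances are positive and proportional to $t$.

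Let $K^\circ\subset K(P)$ and $R^\circ\subset R(P)$ be the subsets on which $a$, respectively the matrix with rows $x^i-x^0$, has rank $k-1$. By Lemma 1 with $t=1$, the map $X\mapsto A_X$ from $R^\circ$ to $K^\circ$ has affine fibers. It has the continuous section $x=-a^T(aa^T)^{-1}(b+N(a))$, so it is a homotopy equivalence.

Both deleted sets are relatively closed finite unions of manifolds of codimension at least $d-k+2$. For $0\le j\le d-k$, a $j$-sphere in $R(P)$ can therefore be moved into $R^\circ$. Its image in the convex set $K(P)$ bounds a disk of dimension $j+1<d-k+2$, which can be moved into $K^\circ$ with its boundary fixed. Thus the sphere is null-homotopic. •

### 3.2. Two families of scores

Let $q$ be a homogeneous rational polynomial of degree at least two in $n$ variables, and put

$$U(q)=\{z\in\mathbb R^n:z>0,\ q(z)>0\}.$$

Running times below refer to $q$ of fixed degree. The plan is to embed $q$ in a determinant that governs the solvability of (1), and then to choose data for which every departure from that embedding decreases the determinant.

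Following [11], form a weighted digraph with a root. For each monomial of $q$, add a cycle of length $\deg q$ through the root, using new vertices. Weight its edges by the factors of the monomial, and multiply one edge by $(-1)^{\deg q-1}$ times the coefficient. Add isolated vertices until there are $r\ge n+2$ vertices, give every vertex except the root a loop of weight one, and list the root last. Each cycle cover uses exactly one monomial cycle. The adjacency matrix $H(z)$ is therefore affine in $z$, with

$$H(0)=\operatorname{diag}(1,\dots,1,0),\qquad \det H(z)=q(z).$$

The same construction gives $\det H=-q$ if desired.

Set $m=n+r+2$ and $k=m+3$. Call the classes $1,\dots,m+1$ *ordinary*, and write $*$ for class $m+2$. Two families are treated together.

* In the **first family**, $E$ has coordinates $(\alpha,\beta,\gamma,u,w,\sigma)$, with $u\in\mathbb R^n$ and $w\in\mathbb R^r$. Here $\theta=0$ and $k=d+2$.
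* In the **second family**, a last coordinate $\tau$ is appended. Here $\theta=\frac12(m+1)^{-m}$ and $k=d+1$.

Let $A(z)$ have the rows $f_*^z=\alpha+z\cdot u$ and, for ordinary $i$,

$$f_i^z=\beta+2i\gamma+\sum_{l=1}^n i^{l+2}u_l+\sum_{h=1}^r i^{n+2+h}\,(H(z)w)_h+i^2(w_r-\sigma)+\theta i^m\tau .$$

The *reference matrix* is $A^0=A(0)=(a^0\ \ b^0)$.

For any score matrix $A$, let $\bar a$ be the $(m+2)\times(m+1)$ submatrix of the columns $\alpha,\beta,\gamma,u,w$. Define the cofactor vector $\omega(A)$ and the function $\Delta$ by

$$\omega(A)\cdot v=\pm\det(\bar a\ \ v),\qquad \Delta(A)=-\omega(A)\cdot A_{\cdot\sigma}.$$

Let $o\in E$ have $w_r=\sigma=1$ and all other coordinates zero.

**Lemma 2.** *The signs of $\omega$ and $\det H$ can be chosen so that, with $\omega^0=\omega(A^0)$:*

(a) *$\omega^0_*=0$, $\omega_i^0\ne0$ for ordinary $i$, and $\omega^0\cdot N(a^0)>0$. In the second family, also $\omega^0\cdot b^0>0$.*

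(b) *$\Delta(A(z))=c_0q(z)$ for a constant $c_0>0$.*

(c) *$A^0o=0$, and the derivative of $\Delta$ is $\Delta'(A^0)G=-\omega^0\cdot Go$.*

**Proof.** Let $v^j=(i^j)_{i=1}^{m+1}$. Column $\alpha$ is the unit vector of row $*$, so $\omega_*^0=0$. On the ordinary rows, the other columns of $\bar a$ at $A^0$ are $v^0,2v^1,v^2,\dots,v^{m-1}$ in some order. Hence $\omega^0$ is a nonzero multiple of the $m$th difference vector $\bigl((-1)^{m+1-i}\binom m{i-1}\bigr)_i$. Choose its sign to make the multiple positive.

The $m$th difference of $i^j$ on these positive nodes is zero for $j<m$ and positive for $j\ge m$. The entry $N(a^0)_i$ is a polynomial in $i$ with nonnegative coefficients and degree $2m-2\ge m$. In the second family $b_i^0=\theta i^m$. This proves (a).

For (b), expand the determinant along column $\alpha$ and add column $\sigma$ to column $w_r$. What remains is a Vandermonde matrix with reordered columns, multiplied by $\operatorname{diag}(1,2,I,H(z),-1)$. So $\Delta(A(z))$ is $\det H(z)$ times a nonzero constant depending only on $n$ and $r$. Choose the sign of $\det H$ accordingly.

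Finally, $A^0o=0$ by inspection. Since $\omega(A)$ annihilates column $w_r$, $\Delta(A)=-\omega(A)\cdot Ao$. Differentiation gives (c). •

### 3.3. Coordinates from data points

Define *base points* with $u=0$, $w=0$, $\sigma=1$, and $\tau=1$ when present:

| Point | $(\alpha,\beta,\gamma)$ | Tied classes |
|---|---|---|
| $y^*$ | $(0,-1,0)$ | $*,0$ |
| $y^i$ | $(-1,\,-i^2-\theta i^m,\,i)$ | $i,0$ |
| $\bar y^i$ | $(1,\,1-i^2-\theta i^m,\,i)$ | $i,*$ |

For ordinary $i,j$,

$$f_j^z(y^i)=f_j^z(\bar y^i)-1=-(i-j)^2+\theta(j^m-i^m).$$

Thus, for every $z$, the indicated classes tie at each base point and exceed all others by at least $1/2$.

A *test* is a triple $(i,j,y)$ such that classes $i,j$ tie at the point $y$ under $A^0$ and exceed all others by at least $1/4$. Its *value* at a score matrix is $(f_i-f_j)(y)$. Let $\ell(A)=f_*(e_\alpha)$, where $e_\alpha$ is the unit vector for coordinate $\alpha$.

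**Lemma 3.** *One can compute in polynomial time tests for the pairs in the table, with values $z_1,\dots,z_n,s_1,\dots,s_M$, such that:*

(a) *$(\ell,z,s)$ is a linear coordinate system on score matrices. The row $f_*$ is determined by $\ell$ and the tests for the pair $\{*,0\}$. The $z$-tests have the ordered pair $(*,0)$.*

(b) *In the hyperplane $\ell=1$, the point $(z,0)$ is $A(z/\epsilon)$ for a constant $\epsilon>0$.*

(c) *$\partial\Delta/\partial s_\nu<0$ at $A^0$ for every $\nu$.*

**Proof.** For ordinary $i$, let $W_i$ be the common kernel of the $f_i^z$ as $z$ varies, and $\bar W_i$ that of the $f_i^z-f_*^z$. The common kernel of the $f_*^z$ is $W_*=\{\alpha=0,\ u=0\}$. These spaces contain $y^i$, $\bar y^i$, and $y^*$, respectively.

Write $f_i^z=f_i^0+\sum_l z_l\phi_{il}$, where $\phi_{il}$ involves only $w$. A functional annihilating both $W_i$ and $\bar W_i$ has two expressions

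$$cf_i^0+\sum_l c_l\phi_{il}=c'(f_i^0-\alpha)+\sum_l c_l'(\phi_{il}-u_l).$$

Comparing the coefficients of $\alpha$, then $\beta$, then $u$ gives $c'=0$, $c=0$, and $c'_l=0$. Hence $W_i+\bar W_i=E$. Moreover,

$$\dim(W_i\cap\bar W_i)\ge (n+r+4)-2(n+1)\ge4.$$

Decompose $-\omega_i^0o=p^i+\bar p^i$ with $p^i\in W_i$ and $\bar p^i\in\bar W_i$. The choices of $\bar p^i$ form an affine space of dimension at least four. Choose each $\bar p^i$ outside the span of the independent vectors $y^i,\bar y^i,o$, and arrange that $p^*=\sum_i\bar p^i\ne0$.

Since $\omega_i^0\ne0$, the vectors $y^i,p^i,\bar y^i,\bar p^i$ are independent. Extending them to a basis from $W_i\cup\bar W_i$ gives

$$E=V_i\oplus\bar V_i,\qquad y^i,p^i\in V_i\subset W_i,\qquad \bar y^i,\bar p^i\in\bar V_i\subset\bar W_i .$$

For a matrix $G$ with rows $g_i$, Lemma 2(c) becomes

$$\Delta'(A^0)G=\sum_i g_i(p^i)+\sum_i(g_i-g_*)(\bar p^i)+g_*(p^*). \tag{2}$$

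At $G=A(z)$ both sums vanish. So does the left side, because $A^0o=0$ and $\nabla q(0)=0$. Hence $p^*\in W_*$.

Each of $V_i,\bar V_i,W_*$ now contains a base point and a distinguished nonzero vector $p$. Choose a basis $\eta^1,\eta^2,\dots$ of that space close to its base point, and write $p=\sum c_h\eta^h$, ordered so that $c_1\ne0$. Subtracting a small multiple of $\sum_{c_h=0}\eta^h$ from $\eta^1$ makes every coefficient of $p$ nonzero. Rescale the basis vectors to have last coordinate one.

These vectors give the $s$-tests, for the pairs $\{i,0\}$, $\{i,*\}$, and $\{*,0\}$, respectively. By (2), $\Delta'(A^0)$ is a linear combination of their values with no zero coefficient. Order each pair to make its coefficient negative.

The $z$-tests are $(*,0,y^*+\epsilon e_{u_l})$, with $\epsilon$ small. Their points, the basis of $W_*$, and $e_\alpha$ form a basis of $E$, so the corresponding values freely specify $f_*$. The other tests then freely specify each $f_i$ on $V_i\oplus\bar V_i$. This proves (a) and (c). At $A(z)$ the coordinates are $(1,\epsilon z,0)$, which proves (b). All steps are rational linear algebra on data of polynomial size. •

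### 3.4. The clustering

For each test $(i,j,y)$, choose $e$ with $(f_i^0-f_j^0)(e)=1$, taking $e=\pm e_\alpha$ for the pair $\{*,0\}$ and $e=\pm e_\beta$ otherwise.

Give each class $d\binom k2+1$ *anchors*. These are points in general position at which that class leads by at least $1/8$ under $A^0$. They can be taken on a short translated arc of the moment curve near $y^i+e_\beta/4$ or $y^*\pm e_\alpha/4$. They are needed only to handle ties in Section 4.

Write $\xi=(z,s)$. Choose $\kappa>0$ and $0<\eta\le1/2$ so that the following hold on the cube $\Omega=\{\ell=1,\ \|\xi\|_\infty\le2\eta\}$.

(i) $\partial\Delta/\partial s_\nu\le-\kappa$ for every $\nu$.

(ii) $\omega\cdot N(a)$, $|\omega_1|$, and in the second family $\omega\cdot b$, are at least half their values at $A^0$.

(iii) Every anchor is strictly correctly classified. Along each segment $[y,y-\eta e]$, the two classes of the test exceed all others.

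Take $\eta$ small enough that, on the whole hyperplane $\ell=1$, each test also satisfies

(iv) $|(f_i-f_j)(e)-1|\le\|\xi\|_\infty/(2\eta)$.

Finally choose $0<\delta\le\eta/2$ with $|\Delta(z,0)|<\kappa\eta/2$ on $[0,\delta]^n$.

These constants are computable in polynomial time. The values at $A^0$ in (i)–(iii) are nonzero rationals of polynomial size. The functions involved are built from entries and minors of a matrix affine in $\xi$, so Hadamard's inequality bounds their first and second derivatives on the unit cube by a computable number of polynomial bit length.

Define $P_q$ by placing the anchors in their classes and, for each test $(i,j,y)$, placing

$$y\text{ in }S_i,\qquad y-\delta e\ \text{ (for a $z$-test) or }\ y-\eta e\ \text{ (for an $s$-test) in }S_j .$$

Let $Q=K(P_q)\cap\{\ell=1\}$, $Q^+=\{A\in Q:\Delta(A)>0\}$, and $U_\delta=U(q)\cap(0,\delta)^n$. Radial rescaling shows that $U_\delta$ is homeomorphic to $U(q)$.

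**Lemma 4.** *$P_q$ is a linearly separable clustering, $\ell>0$ on $K(P_q)$, and $Q\subset\Omega$. There is a homeomorphism $Q^+\to U_\delta\times\mathbb R^M$ that preserves $z$.*

**Proof.** Comparing the two classes of each test at its two data points gives

$$0<z_l<\delta\ell,\qquad 0<s_\nu<\eta\,(f_i-f_j)(e). \tag{3}$$

In particular $\ell>0$. When $\ell=1$, (3) and (iv) imply $\|\xi\|_\infty\le\eta+\|\xi\|_\infty/2$, so $A\in\Omega$. All other classification inequalities then hold by (iii). Thus (3) defines $Q$.

By (iv), $Q$ contains $(0,\delta)^n\times(0,\eta/2]^M$. It is therefore nonempty, and no point has received two labels.

On the part of $\Omega$ where $s\ge0$, (i) gives the exact penalty inequality

$$\Delta(z,s)\le\Delta(z,0)-\kappa\|s\|_1,\qquad \Delta(z,0)=c_0q(z/\epsilon). \tag{4}$$

Every point of $Q^+$ consequently has $z\in U_\delta$ and $\|s\|_1<\eta/2$.

Conversely, fix $z\in U_\delta$ and $\hat s>0$ with $\|\hat s\|_1=1$. The function $\rho\mapsto\Delta(z,\rho\hat s)$ decreases strictly from a positive value at $0$ to a negative value at $\eta/2$. Its zero $\rho_0(z,\hat s)$ is continuous, and $Q^+$ consists of the points $(z,\rho\hat s)$ with $0<\rho<\rho_0$. The coordinates $(z,\hat s,\rho/\rho_0)$ give the homeomorphism. •

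### 3.5. Universality proof

**Theorem 5.** *Let $q$ be a homogeneous rational polynomial of degree at least two.*

(a) *In the first family, where $k=d+2$, $R(P_q)$ is homeomorphic to $U(q)\times\mathbb R^M$.*

(b) *In the second family, where $k=d+1$, a union of components of $R(P_q)$ is homeomorphic to $U(q)\times\mathbb R^{M+1}$.*

(c) *For every $c\ge1$ there is a clustering with $k=d+2-c$ whose solution set is homotopy equivalent to $U(q)*\mathbb S^{c-1}$.*

**Proof.** (a) Here $a=\bar a$. On $\Omega$ it has full column rank and column space $\omega^\perp$. So (1) is solvable exactly when

$$t=\frac{\Delta(A)}{\omega(A)\cdot N(a)}, \tag{5}$$

and then $x$ is unique and continuous in $A$. The denominator is positive. Lemma 1 identifies $R(P_q)$ with $Q^+$, and Lemma 4 applies.

(b) Multiplying (1) by $\omega$ gives $\Delta(A)x_\sigma=\omega\cdot b+t\,\omega\cdot N(a)>0$. Hence $\Delta(A)\ne0$. Conversely, $\Delta=\pm\det a$, so when $\Delta\neq0$ every $t>0$ determines a unique $x$. Thus $R(P_q)$ is homeomorphic to $\{A\in Q:\Delta\ne0\}\times(0,\infty)$, in which $Q^+\times(0,\infty)$ is open and closed.

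(c) Start with the first family and add $c$ spatial coordinates. Replace each data point $y$ by the points $(y,\pm Le_h)$, $1\le h\le c$, in the same class. Let $V$ denote the new columns of a score matrix, with $V_{0\cdot}=0$. The slice $\ell=1$ of the new cone consists of the pairs with $A\in Q$ and

$$\|V\|_A:=\max_{i\ne j,\ y\in S_i}\frac{L\|V_{i\cdot}-V_{j\cdot}\|_\infty}{(f_i-f_j)(y)}<1 .$$

This norm depends continuously on $A$. Since $Q$ is bounded, a large $L$ makes $V$ uniformly small, so that $\omega(A)\cdot N((a\ \ V))>0$.

Let $x'$ be the new coordinates of $x^0$. As in (a), the triple $(A,V,x')$ determines the other variables in (1), and $t>0$ exactly when $\Delta(A)>(V^T\omega)\cdot x'$. The fibers in $x'$ are convex. The solution set is therefore homotopy equivalent to

$$\{(A,V):A\in Q,\ \|V\|_A<1,\ \text{and }\Delta(A)>0\text{ or }V^T\omega\ne0\}.$$

Radial rescaling removes the bound on $V$. Since $\omega_1\ne0$, the first row of $V$ may be replaced as a coordinate by $V^T\omega$. Contracting the other rows leaves

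$$(Q^+\times\mathbb R^c)\cup\bigl(Q\times(\mathbb R^c\setminus\{0\})\bigr).$$

As $Q$ is convex, this union is homotopy equivalent to the double mapping cylinder of the projections $Q^+\leftarrow Q^+\times\mathbb S^{c-1}\to\mathbb S^{c-1}$. That cylinder is the join. •

**Corollary 1.** *In each part of Theorem 5, $U(q)$ can have the homotopy type of any finite simplicial complex $\Gamma$. The connectivity in Theorem 4 is sharp for every value of $d-k\ge0$.*

**Proof.** Embed $\Gamma$ piecewise linearly in the interior of a simplex $\{z\ge0:\sum z_l=1\}$ of large dimension. Write a smooth regular neighborhood of it as $\{\varphi\ge0\}$, where $0$ is a regular value of $\varphi$ and $\varphi<0$ on the boundary of the simplex. A rational polynomial sufficiently close to $\varphi$ in the $C^1$ norm has a diffeomorphic positivity set. Homogenize it with $\sum z_l$ to obtain $q$.

For sharpness, take $q=-z_1^2$ in (c). The solution set then has the homotopy type of $\mathbb S^{c-1}=\mathbb S^{d-k+1}$. •

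## 4. Complexity results

### 4.1. Existence of solutions

The hardness of a single strict polynomial inequality on a bounded domain is due to Ouaknine and Worrell [17]. The version needed here follows from a variant of the squaring argument in [18, Lemma 2.7].

**Lemma 5.** *Deciding whether $U(q)\ne\emptyset$ is $\exists\mathbb R$-hard for homogeneous quartics. For each $h\ge1$ there is also a homogeneous quartic $q_h$, of size polynomial in $h$, with $U(q_h)\ne\emptyset$ and $q_h(z)\le2^{-2^h}\|z\|_1^4$ for $z\ge0$.*

**Proof.** Take a system from Theorem 1 with $n'$ variables. Write its variables as $1/2+3n'\zeta_l$, and add equations $2n'(\zeta_l+\zeta_{n'+l})=1$. Clear denominators and let $g$ be the sum of the squared residuals. The system is solvable exactly when $g$ has a zero on $\{\zeta\ge0:\sum\zeta_l\le1\}$, and every zero has $\sum\zeta_l=1/2$. By Theorem 2, there is a computable, polynomially bounded $h$ such that $g\ge2^{-2^h}$ on this simplex if it has no zero there.

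On the open simplex $\zeta>0$, $\rho>0$, $\sum\zeta_l+2\sum_{j=1}^h\rho_j<1$, consider

$$p=\rho_h^4-g(\zeta)-4\sum_{j=0}^{h-1}(\rho_{j+1}-\rho_j^2)^2,\qquad \rho_0=\tfrac14 .$$

If $g$ has a zero, take $\rho_j=4^{-2^j}$ and perturb that zero into the interior. Then $p>0$.

Conversely, suppose $p>0$. Then $\rho_{j+1}<\rho_j^2+\rho_h^2/2$, and $\rho_h<1/2$. Put $c_j=2^{-1-2^j}$, so $c_0=\rho_0$ and $c_{j+1}=2c_j^2$. Induction gives

$$\rho_{j+1}<\tfrac32\max\{c_j,\rho_h\}^2<\max\{c_{j+1},\rho_h\}.$$

At $j=h-1$ this forces $\rho_h<c_h$. Thus $g(\zeta)<\rho_h^4<2^{-2^h}$, so $g$ has a zero.

Homogenizing $p$ in barycentric coordinates proves the first assertion. Omitting $\zeta$ and $g$ proves the second. •

**Theorem 6.** *With rational data, $k=d+2$, and $d$ part of the input, each of the following problems is $\exists\mathbb R$-complete.*

(a) *Given a linearly separable clustering $P$, decide whether $R(P)\ne\emptyset$.*

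(b) *Given only ML constraints, decide whether $k$ prototypes can satisfy them without ties or empty clusters.*

(c) *Given ML and MNL constraints $C$, decide whether $F(C,X)=0$ for some pairwise distinct prototypes, ties allowed.*

**Proof.** Each condition is a Boolean combination of quadratic inequalities of polynomial size, so each problem is in $\exists\mathbb R$. Lemmas 4 and 5 and Theorem 5(a) prove hardness in (a).

For (b), take $P_q$ from the first family and link all pairs within each class. With $k$ nonempty clusters required, the only admissible partition is $P_q$, up to numbering.

For (c), add MNL constraints for all pairs from different classes, obtaining $C_q$. Every point of $R(P_q)$ is a zero of $F$ with distinct prototypes.

Conversely, let $X$ be such a zero. Each of the $\binom k2$ bisecting hyperplanes contains at most $d$ anchors of a class. Hence every class has an anchor with a unique nearest prototype. By Observation 1 these prototypes differ, so they can be numbered by their classes. The ML constraints then make $x^i$ a nearest prototype for every point of $S_i$.

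Thus $A_X$ satisfies the weak form of (3), and $t:=\ell(A_X)\ge0$. For the pair $\{*,0\}$, $(f_i-f_j)(e)=\ell$. If $t=0$, all tests for that pair therefore vanish. Lemma 3(a) then gives $f_*=0$, so $x^*=x^0$, a contradiction.

Hence $t>0$. As in Lemma 4, $A=A_X/t$ lies in $\Omega$ and has $z,s\ge0$. Lemma 1, (5), and (4) give

$$0<t\,\omega(A)\cdot N(a)=\Delta(A)\le c_0q(z/\epsilon). \tag{6}$$

By continuity, $U(q)\ne\emptyset$. •

### 4.2. The separation constant

The formulations in [1] exclude coincident prototypes by requiring $\|x^i-x^j\|^2\ge\epsilon_g$ for a small constant $\epsilon_g$.

**Theorem 7.** *For each $h\ge1$ there is a constraint set $C$ with $k=d+2$, of size polynomial in $h$, with the following properties. The penalty $F(C,\cdot)$ has a zero without ties or empty clusters, and every zero with distinct prototypes satisfies*

$$\max_{i,j}\|x^i-x^j\|\le2^{-2^h+\operatorname{poly}(h)}.$$

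**Proof.** Take $C=C_{q_h}$. The required zero exists by Theorem 5(a). For any zero with distinct prototypes, (6), (ii), and Lemma 5 give $t\le2^{-2^h+\operatorname{poly}(h)}$. Now $x^i-x^0=ta_{i\cdot}^T$, and the entries of $a$ are bounded by $2^{\operatorname{poly}(h)}$ on $\Omega$. •

### 4.3. Paths between solutions

**Theorem 8.** *Given $P$ and two rational points of $R(P)$, with $d$ part of the input, it is PSPACE-hard to decide whether a path in $R(P)$ joins them. This holds both for $k=d+1$ and for $k=d+2$.*

**Proof.** Take an instance of Theorem 3 with $n'$ variables and no variable repeated within a clause. Introduce a coordinate $z_\lambda$ for every literal $\lambda$. On the open simplex $z>0$, $\sum z_\lambda=n'$, set

$$p=\frac1{64}-\sum_{\text{variables }\lambda}(z_\lambda+z_{\neg\lambda}-1)^2-\sum_{\text{clauses }J}\ \prod_{\lambda\in J}z_{\neg\lambda}.$$

A *rounding* of $z$ declares true a literal of largest value in each complementary pair. If $p(z)>0$, these values exceed $1/4$. Every rounding then satisfies the formula, since a violated clause would contribute more than $1/64$.

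The roundings of $z$ form a subcube, which contains all roundings of nearby points. Their component in the flip graph is therefore constant along any path in $\{p>0\}$.

Conversely, regard assignments as $0$–$1$ vectors. Then $p=1/64$ along the segment between adjacent satisfying assignments. Moving all such segments an inverse polynomial fraction of the way toward the center puts them in the open simplex and keeps $p>0$. So the two given assignments are connected exactly when the corresponding moved points are connected in $\{p>0\}$.

Homogenize $p$ to a cubic $q$, and scale the two points into $U_\delta$. At each, $\Delta(z,0)$ is a positive rational of polynomial size, so a rational $s>0$ with $(z,s)\in Q^+$ can be computed. Solve (1), with $t$ from (5) in the first family and $t=1$ in the second. By Lemma 4 and the proof of Theorem 5, the resulting points are connected in $R(P_q)$ exactly when the assignments are connected. •

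## 5. Conclusion

The worst-case behavior of $R(P)$ is summarized below.

| Clusters | Existence | Topology | Joining two solutions |
|---|---|---|---|
| $k\le d$ | Linear program | Empty or $(d-k)$-connected | Always possible |
| $k=d+1$ | Linear program | Any finite complex, as a union of components | PSPACE-hard |
| $k=d+2$ | $\exists\mathbb R$-complete | Any finite complex | PSPACE-hard |

All eight datasets in [1] have $k\le d$. In that range, prototypes lose nothing relative to linear scores, and each realizable labeled clustering occupies one connected region. At $k=d+2$, a linearly separable clustering may have no prototype representation. Even when it has one, Theorem 7 shows that a separation constant of polynomial bit length cannot always retain a zero of the penalty.

These results concern exact constraint satisfaction and do not affect the convergence of homotopy methods to stationary points. The topological statements concern $R(P)$ before bounds on the prototypes or their separation are imposed. The constructions use growing dimension, and fixed dimension with many clusters is not treated here.
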